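# Two-Step Wasserstein GANs with Small Batches: Equilibria and Convergence in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

WGAN-QC trains its discriminator in two steps. It solves an optimal transport problem between two batches of size $m$, and then regresses on the dual solution. It generates good images, although small batches estimate the Wasserstein distance poorly in high dimension. In this paper, we determine its equilibria at finite $m$, for a discriminator of unrestricted capacity, any linear programming solver and any regularization weight. For compactly supported data $\mu$ that is not a single point, every equilibrium $\nu$ satisfies $\mathrm{KL}(\mu\|\nu)\le\log(8m)$. If the costs are bounded relative to their mean and concentrate with relative error $\varepsilon$, every equilibrium is within $O(\varepsilon)$ of $\mu$ in total variation. On a convex domain, the minimizers of the batch Wasserstein loss are instead at distance $1-O(\varepsilon)$. For $d$ bounded independent coordinates of non-vanishing variance, $\varepsilon=O(\sqrt{\log m/d})$. Under the same concentration assumption, we prove global, time-averaged convergence to an $O(\varepsilon)$ neighborhood of the data for a nonparametric generator with multiplicative updates. We also find the exact threshold on the cost beyond which stable equilibria partly collapse.

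## 1. Introduction

Generative Adversarial Networks (GANs) [9] learn a distribution by training a generator against a discriminator. Wasserstein GANs [1] ask the discriminator to compute an Optimal Transport (OT) potential, but their training need not converge [17]. Liu, Gu and Samaras proposed to compute the potential on each batch by linear programming and to fit the discriminator to it [14]. Their WGAN-QC [15] does this with the quadratic cost and adds an Optimal Transport Regularizer (OTR). Their convergence analysis is local, and it replaces the batches by continuous distributions.

That replacement is far from harmless. Batch Wasserstein losses have biased gradients [2] and do not vanish at the data distribution [7]. Consistency results for their minimizers [3] and transport plans [5] let the batch size tend to infinity. Stanczuk et al. [20] showed that blurry cluster centers can have a smaller batch loss than real images, and argued that Wasserstein GANs succeed by failing to compute this loss. Korotin et al. [12] found that the OT error of the WGAN-QC solver grows quickly with the dimension, and that OT accuracy does not predict generative quality. These works leave open which distribution WGAN-QC learns from small batches.

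In this paper, we show that the regression step puts the bias to use. The batch cost $W$ stays large even when the generator is perfect. The centered potentials therefore act as class labels, near $W/2$ on real samples and near $-W/2$ on typical synthetic ones. Regression on constant labels is the least-squares GAN of Mao et al. [16], which compares densities. Here the labels depend on the sample, the generator and the solver, and they can change sign away from the data. Our main task is to decide when the density comparison survives these effects.

Our contributions are as follows.

- We characterize the equilibria for a discriminator of unrestricted capacity, at every batch size and every OTR weight.
- For the quadratic cost, we prove that these equilibria drop no part of the data: $\mathrm{KL}(\mu\|\nu)\le\log(8m)$ in every dimension.
- For bounded, concentrated costs that are quadratic or metric, we prove that every equilibrium is $O(\varepsilon)$-close to the data in total variation. This order is optimal. Thus the concentration of distances [4], which ruins the batch loss, makes the two-step method accurate.
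- Under the same assumptions, we prove global convergence on average, up to $O(\varepsilon)$, for a multiplicative generator update. One version allows any OTR weight. Another uses a kernel discriminator that takes one stochastic gradient step per batch.
- We find the exact threshold on the cost for this behavior. On the high-dimensional examples of Section 5, the powers $\|x-y\|^q$, $q\ge1$, that work at every fixed batch size are those with $q\le2$.

The proofs of the lemmas and theorems are in the supplementary material after the references.

## 2. Optimal Transport on Batches

Let $\mathcal X\subset\mathbb R^d$ be compact, with $d\ge2$. The cost $c\ge0$ is continuous and symmetric, and vanishes exactly on the diagonal. The quadratic cost is $c(x,y)=\frac K2\|x-y\|^2$. The data distribution $\mu$ on $\mathcal X$ is not a point mass. It has mean $\bar y$ and variance $V=\int\|y-\bar y\|^2d\mu$. The generator distribution on $\mathcal X$ is $\nu$. We write $\nu(f)=\int f\,d\nu$ and $\mathrm{TV}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$.

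Fix $m\ge2$ and put
$$\sigma=1/m,\qquad k=2-\sigma,\qquad h(x)=\int c(x,y)\,d\mu(y).$$
Rescaling the cost only rescales the discriminator, so **we normalize $\mu(h)=1$**. For the quadratic cost this means $K=1/V$ and $h(x)=\frac12(1+\|x-\bar y\|^2/V)$.

**Problem 1.** *Given independent samples $x_1,\dots,x_m\sim\nu$ and $y_1,\dots,y_m\sim\mu$, solve*
$$W=\max\Big\{\frac1m\sum_i\phi_i-\frac1m\sum_j\psi_j\ :\ \phi_i-\psi_j\le c(x_j,y_i)\Big\}.\tag{1}$$

The value $W$ is the least average cost of a perfect matching, and the constraints are tight along an optimal matching. WGAN-QC centers the solution so that
$$\frac1m\sum_i\phi_i=\frac W2=-\frac1m\sum_j\psi_j.\tag{2}$$
A *solver* is any measurable choice of a centered solution. The least-norm choice is continuous, by Hoffman's error bound [11]. Averaging the constraints gives
$$-\psi_j\le\frac1m\sum_ic(x_j,y_i)-\frac W2,\qquad \phi_i\le\frac1m\sum_jc(x_j,y_i)-\frac W2.\tag{3}$$
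Together with tightness, this gives $|\psi_j|\le\max c$.

## 3. Equilibria of WGAN-QC

### 3.1. The Expected Discriminator Loss

Let $y_{i(j)}$ be the real sample paired with $x_j$. The expectation of the discriminator loss in [15, Eq. (10)] is
$$\begin{aligned}\mathcal L_\lambda(D)=\mathbb E\Big[&\frac12\Big(\frac1m\sum_iD(y_i)-\frac W2\Big)^2+\frac1{2m}\sum_j(D(x_j)-\psi_j)^2\\&+\frac\lambda{2m}\sum_j\big(\|\nabla D(x_j)\|-K\|y_{i(j)}-x_j\|\big)^2\Big],\end{aligned}\tag{4}$$
where $\lambda\ge0$ is the OTR weight. We use the same loss for other costs. Define $w=\mathbb EW$ and
$$a(x)=-\frac1m\sum_j\mathbb E[\psi_j\mid x_j=x],\qquad b(y)=\frac12\mathbb E[W\mid y_1=y],$$
$$\rho(x)=\frac1m\sum_j\mathbb E\big[K\|y_{i(j)}-x_j\|\ \big|\ x_j=x\big].$$
These functions depend on $\nu$ and are defined at every point of $\mathcal X$. By (2), $\nu(a)=\mu(b)=w/2$.

**Lemma 1.** *Up to a constant independent of $D$,*
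$$\mathcal L_\lambda(D)=\tfrac12Q(D)+\nu(aD)-\mu(bD)+\tfrac\lambda2\,\nu\big((\|\nabla D\|-\rho)^2\big),\tag{5}$$
*where $Q(D)=\nu(D^2)+\mu(D)^2+\sigma\operatorname{Var}_\mu(D)$.*

### 3.2. The Effect of Optimal Transport Regularization

OTR is not convex. However, small oscillations of $D$ can enlarge a gradient that is too short. This standard relaxation [6] leads to a one-sided penalty, of the kind proposed for the $l_1$ cost in [18]:
$$R(D)=\tfrac\lambda2\,\nu\big((\|\nabla D\|-\rho)_+^2\big).$$

**Lemma 2.** *Every $D\in C^1(\mathbb R^d)$ is a uniform limit of $C^1$ functions for which the last term of (5) tends to $R(D)$.*

Hence (5) and the smaller, convex loss $\mathcal L_0+R$ have the same infimum over $C^1$. Call $D$ a *$\delta$-minimizer* if its loss is within $\delta$ of the infimum. A $\delta$-minimizer of (5) is then a $\delta$-minimizer of $\mathcal L_0+R$.

### 3.3. The Balance Equation

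At the equilibria considered in [15], the discriminator is flat on the data. Accordingly, we call $\nu$ an *equilibrium* if some minimizing sequence of $\mathcal L_\lambda$ in $C^1(\mathbb R^d)$ converges to a constant in $L^2(\mu+\nu)$.

We call an equilibrium *stable* if also $a\ge0$ on $\mathcal X$. The reason is that the regression output at a synthetic point outside the data support is $-a(x)$. A point with $a(x)<0$ would attract the generator.

**Theorem 1.** *For any solver and any $\lambda\ge0$, the distribution $\nu$ is an equilibrium if and only if*
$$a\,\nu=b\,\mu.\tag{6}$$
*If the solver is continuous, a stable equilibrium exists.*

Eq. (6) balances masses, whereas stationarity of the batch loss $w$ would balance displacements. This has a consequence that needs no further assumption on the data.

**Theorem 2.** *Let the cost be quadratic. Let $w^\circ$ be the expected value of (1) for two independent real batches of size $m-1$. Every equilibrium satisfies $\mu\ll\nu$ and*
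$$e^{\mathrm{KL}(\mu\|\nu)}\le\int\frac{d\mu}{d\nu}\,d\mu\le\min\Big\{8m,\ \frac{16}{w^\circ}\Big\}.\tag{7}$$

The quantity $w^\circ$ is the bias of the batch loss at the data distribution. A larger bias gives a stronger guarantee.

## 4. Convergence Analysis

We now make two assumptions.

**Assumption 1.** *We have $c\le M$ on $\mathcal X\times\mathcal X$. For some $\varepsilon\le1/20$ and every $x\in\mathcal X$,*
$$\mathbb E\max_{i\le m}\big(c(x,y_i)-h(x)\big)^2\le\varepsilon^2.$$

**Assumption 2.** *The number $\kappa=\min_{\mathcal X}h$ is at least $\kappa_m=\frac{m-1}{2m-1}=1-\frac1k$.*

Assumption 1 expresses concentration of distances, and Section 5 gives examples. Assumption 2 is automatic for metric costs and for the quadratic cost, since then $\kappa\ge1/2$. The same holds for $\|x-y\|^q$ with $0<q\le2$, which is a squared Hilbert distance [19].

Unless stated otherwise, $C$, $c_0>0$ and the constants in $O(\cdot)$ depend only on $M$. In particular, they do not depend on $d$, $m$, $\lambda$ or the solver.

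**Lemma 3.** *Under Assumption 1, for every $\nu$, with $H=\nu(h)$,*
$$|w-H|\le\varepsilon,\qquad \sup_{\mathcal X}|2a-kh+(1-\sigma)H|\le5\varepsilon,$$
$$4m\operatorname{Var}_\mu(b)\le\varepsilon^2,\qquad \operatorname{Var}_\mu(h)\le\varepsilon^2.$$

Put $v=k(h-1)$. Assumption 2 says that $v\ge-1$. Define
$$\omega=\begin{cases}v^2/2,&v\le0,\\ (\sqrt{1+v}-1)^2/2,&v\ge0.\end{cases}\tag{8}$$
For the quadratic cost, $\omega$ is a function of the distance to the data mean. We consider three discriminator classes $\mathcal F$, each with a distance $\Delta(\nu)$ to the data.

- **(a)** $\lambda=0$, $\mathcal F$ consists of all bounded measurable functions, and $\Delta(\nu)=\mathrm{TV}(\mu,\nu)$.
- **(b)** The cost is quadratic, $\lambda\ge0$ is arbitrary, $\mathcal F=C^1(\mathbb R^d)$, and $\Delta(\nu)=W_1(\mu,\nu)/\sqrt V$. Here $W_1$ is the Euclidean 1-Wasserstein distance.
- **(c)** $\lambda=0$, and $\Phi$ is a measurable feature map into the unit ball of a separable Hilbert space. We take $\Delta(\nu)=\|\mu(\Phi)-\nu(\Phi)\|$ and
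$$\mathcal F=\{\beta_0+\beta_1\omega+\langle\beta,\Phi\rangle:\ \beta_0\in\mathbb R,\ |\beta_1|\le1,\ \|\beta\|\le1\}.$$

The next lemma is the core of the analysis. Outside an $O(\varepsilon)$ neighborhood of the data, a trained discriminator always prefers the data to the generator.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold. In each of (a)–(c), for every $\nu$ and every $\delta$-minimizer $D$ of $\mathcal L_\lambda$ in $\mathcal F$,*
$$\mu(D)-\nu(D)\ge c_0\Delta(\nu)^2-C\varepsilon^2-3\sqrt\delta.\tag{9}$$

**Theorem 3.** *Under Assumptions 1 and 2, for any solver and any $\lambda\ge0$, every equilibrium satisfies*
$$\mathrm{TV}(\mu,\nu)\le C\varepsilon.$$

For the dynamics, we use a nonparametric generator that maximizes $\nu(D_t)-\eta^{-1}\mathrm{KL}(\nu\|\nu_t)$ at step $t$:
$$\nu_{t+1}\propto e^{\eta D_t}\nu_t.\tag{10}$$
This is the multiplicative weights rule [8]. Regret arguments were applied to zero-sum GANs in [10]. Our game is not zero-sum, and (9) takes the place of that structure.

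**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\mathrm{KL}(\mu\|\nu_0)<\infty$, and the generator follows (10).*

*(i) In any of (a)–(c), let $D_t\in\mathcal F$ be a $\delta_t$-minimizer for $\nu_t$ with $|D_t|\le B$ on $\mathcal X$. Then*
$$\frac1T\sum_{t<T}\Delta(\nu_t)^2\le C\Big(\varepsilon^2+\frac1T\sum_{t<T}\sqrt{\delta_t}+\frac{\mathrm{KL}(\mu\|\nu_0)}{\eta T}+\eta B^2\Big).$$
*Such discriminators exist for all $\delta_t>0$, with $B=O(m)$.*

*(ii) In case (c), restrict $|\beta_0|\le M+1$. At each iteration, draw one pair of batches and solve Problem 1. Take one projected gradient step of size $\alpha\le1$ on the sampled loss in (4), and then apply (10). If $\eta\le\alpha^3/m$ and $T\ge\alpha^{-2}$, then*
$$\mathbb E\,\frac1T\sum_{t<T}\Delta(\nu_t)^2\le C\Big(\varepsilon^2+\sqrt\alpha+\frac{\mathrm{KL}(\mu\|\nu_0)}{\eta T}\Big).$$

The threshold in Assumption 2 is exact.

**Theorem 5.** *Suppose Assumption 1 holds and $0<\kappa<\kappa_m$. Put*
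$$p=1-\frac{m\kappa}{(m-1)(1-\kappa)}>0,\qquad S=\{h\ge(1+\kappa)/2\}.$$
*For small enough $\varepsilon$, we have $\mu(S^c)=O(\varepsilon^2)$, and every stable equilibrium satisfies*
$$\mathrm{TV}\big(\nu|_S,(1-p)\mu\big)=O(\varepsilon),\qquad\int_{S^c}(h-\kappa)\,d\nu=O(\varepsilon).$$
*In particular, $\mathrm{TV}(\mu,\nu)=p+O(\varepsilon)$. Here the constants and the bound on $\varepsilon$ depend on $M$, $m$ and $\kappa$, uniformly for $\kappa$ in compact subsets of $(0,\kappa_m)$.*

## 5. Examples

**High-dimensional data.** Let $\mathcal X=[-1,1]^d$, with $V/d$ bounded below. Suppose that $\|x-y\|-\mathbb E\|x-y\|$ is sub-Gaussian with scale $O(1)$ under $y\sim\mu$, uniformly in $x$. This holds for independent coordinates, by Talagrand's inequality. It also holds for images of a standard Gaussian vector under an $O(1)$-Lipschitz map into the cube, which may be singular distributions [13].

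Take $c=\|x-y\|^q$ with $q\ge1$ fixed. Before normalization, $c(x,y)-h(x)$ is sub-Gaussian with scale $O(d^{(q-1)/2})$, because all distances are $O(\sqrt d)$. Moreover,
$$h(x)=(\|x-\bar y\|^2+V)^{q/2}+O(d^{(q-1)/2}).\tag{11}$$
So Assumption 1 holds with $M=O(1)$ and $\varepsilon=O(\sqrt{\log m/d})$ once this quantity is small. For WGAN-QC, Theorem 3 gives
$$\mathrm{TV}(\mu,\nu)=O\big(\sqrt{\log m/d}\big).$$
The error vanishes as $d\to\infty$ for every batch size $m=e^{o(d)}$, including $m=2$.

**Comparison with the batch Wasserstein loss.** Let the cost be quadratic, let $\mathcal X$ be convex, and suppose Assumption 1 holds. The point mass at $\bar y$ has $w=1/2$. By Lemma 3, any minimizer $\nu$ of $w$ has $\nu(h)\le1/2+\varepsilon$, that is,
$$\int\|x-\bar y\|^2d\nu\le2\varepsilon V.$$
Markov's and Chebyshev's inequalities, applied to $\{h\ge3/4\}$, give $\mathrm{TV}(\mu,\nu)\ge1-4\varepsilon-16\varepsilon^2$. This is a form of the collapse observed in [20]. It occurs under the same assumption that makes the equilibria of WGAN-QC accurate.

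**Higher powers.** Fix $m$ and let $d\to\infty$ in the first example. By (11) and Lemma 3, $\kappa\to2^{-q/2}$. If $2^{q/2}>(2m-1)/(m-1)$, Theorem 5 shows that a stable equilibrium places a limiting fraction
$$1-\frac m{(m-1)(2^{q/2}-1)}$$
of its mass within $o(\sqrt V)$ of the mean. Every $q>2$ fails in this way for large enough $m$.

**Optimality of the order $\varepsilon$.** Take the quadratic cost on the ball of radius 2. Let $\mu$ be rotation invariant, with $\|y\|^2=1\pm s$ equally likely, for a small $s>0$. Then $K=1$ and $M=8$. Fix $m$ and let $d\to\infty$. Since $\mathbb E\max_i\langle x,y_i\rangle^2\le4m/d$, we can take $\varepsilon=s/2+o(1)$.

Tightness gives
$$-\psi_j-\tfrac12\|x_j\|^2=\min_i\big(\tfrac12\|y_i\|^2-\phi_i-\langle x_j,y_i\rangle\big),$$
which is independent of $j$ up to the inner products. To the same accuracy, $W=\frac1{2m}\sum_j(\|x_j\|^2+\|y_j\|^2)$. Using (2), we obtain in $L^1(\mu)$
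$$a=\tfrac{2-\sigma}4\|\cdot\|^2+\text{const}+o(1),\qquad b=\tfrac\sigma4\|\cdot\|^2+\text{const}+o(1).$$
Thus $\mu(|a-b|)\ge s/4-o(1)$. At an equilibrium, $(b-a)\mu=a(\nu-\mu)$ and $|a|\le8$. Hence $\mathrm{TV}(\mu,\nu)\ge s/64-o(1)$. In particular, the data distribution is in general not an exact equilibrium at finite batch size.

## 6. Conclusions and Future Work

We showed that regression on batch potentials behaves very differently from minimization of the batch Wasserstein loss. For the quadratic cost, its equilibria cover the data in every dimension. When distances concentrate, they are close to the data in total variation, and multiplicative training approaches the data globally.

The results have three limits. They concern the batch size, and do not bound the number of samples that an unrestricted discriminator needs. Raw images need not satisfy Assumption 1, in which case only Theorems 1 and 2 apply. Finally, Theorem 4 does not cover gradient descent on a deep generator. The proof of its first part uses only a regret bound for the generator, and obtaining such a bound for networks remains open.

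## References

[1] M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

[2] M. G. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. *arXiv:1705.10743*, 2017.

[3] E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert. On parameter estimation with the Wasserstein distance. *Information and Inference*, 2019.

[4] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft. When is "nearest neighbor" meaningful? In *ICDT*, 1999.

[5] S. Boïté, J. Delon, and K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. *arXiv:2605.12174*, 2026.

[6] B. Dacorogna. *Direct Methods in the Calculus of Variations*. Springer, 2008.

[7] K. Fatras, Y. Zine, R. Flamary, R. Gribonval, and N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. In *AISTATS*, 2020.

[8] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

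[9] I. Goodfellow et al. Generative adversarial nets. In *NeurIPS*, 2014.

[10] P. Grnarova, K. Y. Levy, A. Lucchi, T. Hofmann, and A. Krause. An online learning approach to generative adversarial networks. In *ICLR*, 2018.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[12] A. Korotin, L. Li, A. Genevay, J. Solomon, A. Filippov, and E. Burnaev. Do neural optimal transport solvers work? A continuous Wasserstein-2 benchmark. In *NeurIPS*, 2021.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[14] H. Liu, X. Gu, and D. Samaras. A two-step computation of the exact GAN Wasserstein distance. In *ICML*, 2018.

[15] H. Liu, X. Gu, and D. Samaras. Wasserstein GAN with quadratic transport cost. In *ICCV*, 2019.

[16] X. Mao et al. Least squares generative adversarial networks. In *ICCV*, 2017.

[17] L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In *ICML*, 2018.

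[18] H. Petzka, A. Fischer, and D. Lukovnikov. On the regularization of Wasserstein GANs. In *ICLR*, 2018.

[19] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[20] J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). *arXiv:2103.01678*, 2021.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

# Supplementary Material

## A. Proofs for Section 3

**Proof of Lemma 1.** By independence and the symmetry of $W$,
$$\mathbb E\Big(\frac1m\sum_iD(y_i)\Big)^2=\mu(D)^2+\sigma\operatorname{Var}_\mu(D),\qquad\mathbb E\Big[\frac W{2m}\sum_iD(y_i)\Big]=\mu(bD).$$
For the other two terms of (4), expand the squares and condition on $x_j$. ∎

**Proof of Lemma 2.** By approximation in $L^2(\nu)$, we may assume that $\rho\ge0$ is continuous. Fix $\xi>0$. Take a fine grid whose faces are $\nu$-null, and shrink its cubes slightly. This gives finitely many disjoint closed cubes that carry mass at least $1-\xi$. On each of them, $\nabla D$ and $\rho$ are within $\xi$ of constants $u$ and $r$.

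Leave $D$ unchanged on cubes with $\|u\|\ge r$. On each other cube, choose a unit vector $e\perp u$ and add
$$\sqrt{r^2-\|u\|^2}\;L^{-1}Z(L\langle e,x\rangle+\theta).$$
Cut these additions off in disjoint neighborhoods of the cubes. Here $Z$ is a periodic $C^1$ function with $|Z'|\le1$, and $|Z'|=1$ outside a fraction $\xi$ of its period.

By averaging over $\theta$, we can choose the phase so that $|Z'|=1$ on all but a fraction $\xi$ of the mass of the cube. At those points the new gradient has norm within $2\xi$ of $\rho$. For large $L$, the additions are uniformly small and their gradients are bounded independently of $\xi$. Let $\xi\to0$. ∎

We record a consequence of convexity. If $D$ and $D'$ are $\delta$- and $\delta'$-minimizers of $\mathcal L_0+R$ in a convex class, evaluation at their midpoint gives
$$Q(D-D')\le4(\delta+\delta').\tag{12}$$
So all minimizing sequences have the same limit $D^*$ in $L^2(\mu+\nu)$.

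**Proof of Theorem 1.** If (6) holds, then $0$ minimizes both $\mathcal L_0$ and $R$, so $D^*=0$.

Conversely, suppose that $D^*$ is a constant $t$. Since $R\ge0=R(t)$, this constant minimizes $\mathcal L_0+R$. For $f\in C^1$ we have $R(t+sf)=O(s^2)$, so the first variation of $\mathcal L_0$ vanishes at $t$. This says $t(\mu+\nu)=b\mu-a\nu$. The right side has total mass zero. Hence $t=0$ and (6) holds.

For existence, first let $\mathcal X$ be finite. Note that $b>0$: with all other samples fixed, at most one value of $y_2$ gives $W=0$. Set $D_\nu(x)=-a(x)$ where $\mu(x)=0$, and elsewhere set
$$D_\nu(x)=\frac{(b(x)-(1-\sigma)\gamma)\mu(x)-a(x)\nu(x)}{\nu(x)+\sigma\mu(x)},\qquad\gamma=\mu(D_\nu).$$
The equation for $\gamma$ is linear with coefficient at least one, so $D_\nu$ is well defined and continuous in $\nu$. Multiplying by $\nu(x)+\sigma\mu(x)$ and summing gives $\nu(D_\nu)=-\gamma$.

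By Kakutani's theorem, some $\nu$ is supported on the maximizers of $D_\nu$. For this $\nu$, we have $\max D_\nu=-\gamma\ge\gamma$, so $\gamma\le0$. A point with $\mu(x)>0=\nu(x)$ would have
$$D_\nu(x)=mb(x)-(m-1)\gamma>-\gamma,$$
which is impossible. Thus $\mu\ll\nu$, and $\gamma=\max D_\nu=-\gamma=0$. It follows that (6) holds and $a\ge0$.

For compact $\mathcal X$, take increasing finite subsets with dense union, and measures $\mu_n\to\mu$ on them that are not point masses. A subsequence of the corresponding equilibria $\nu_n$ converges weakly to some $\nu$. The solver is uniformly continuous on $\mathcal X^{2m}$, so $a_n\to a$ and $b_n\to b$ uniformly. Both (6) and $a\ge0$ pass to the limit. ∎

**Proof of Theorem 2.** By (3), $a\le h$. So (6) gives $b\mu\le h\nu$, and it remains to bound $b$ from below.

Fix $y$. Draw two independent real batches, each with its first point set to $y$. Match both to the same synthetic batch, using the same optimal matching rule. Given the synthetic batch, the two partners $Y_j,Y_j'$ of $x_j$ are independent and identically distributed. Hence
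$$\mathbb E\,c(Y_j,Y_j')\le2\,\mathbb E\,c(x_j,Y_j).$$
The pairs $(Y_j,Y_j')$ therefore match the two real batches at expected total cost at most $4m\,b(y)$.

Delete the first point of both batches. If these two points were not matched to each other, join their former partners. This at most doubles the total cost, since $c(z,z')\le2c(z,y)+2c(y,z')$. Thus
$$(m-1)w^\circ\le8m\,b(y).$$
It follows that $\mu\ll\nu$ and $\int\frac{d\mu}{d\nu}d\mu\le\frac{8m}{(m-1)w^\circ}\le\frac{16}{w^\circ}$.

The average cost of a matching is at least the cost between the two batch means. So $w^\circ\ge KV/(m-1)=1/(m-1)$, which gives the bound $8m$. The first inequality in (7) is Jensen's inequality. ∎

## B. Proofs for Section 4

**Proof of Lemma 3.** Put $e(x)=\max_i|c(x,y_i)-h(x)|$. Let $\bar h$ and $\bar e$ be the averages of $h(x_j)$ and $e(x_j)$. Every matching has average cost within $\bar e$ of $\bar h$. So $|W-\bar h|\le\bar e$, and $|w-H|\le\varepsilon$.

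By (3),
$$-\psi_j\le h(x_j)-\tfrac12\bar h+e(x_j)+\tfrac12\bar e,\qquad\phi_i\le\tfrac12\bar h+\tfrac32\bar e.$$
For a matched pair, $-\psi_j=c(x_j,y_i)-\phi_i$. Therefore
$$\big|\psi_j+h(x_j)-\tfrac12\bar h\big|\le e(x_j)+\tfrac32\bar e.$$
Condition on $x_j=x$ and use $\mathbb E[\bar h\mid x_j=x]=\sigma h(x)+(1-\sigma)H$. This gives the estimate for $a$.

Let $Z=\mathbb E[W\mid y_1,\dots,y_m]$. Then $|Z-H|\le\nu(e)$, so $\operatorname{Var}Z\le\varepsilon^2$. The variables $2b(y_i)-w$ are projections of $Z-w$ onto mutually orthogonal subspaces. Bessel's inequality gives $4m\operatorname{Var}_\mu(b)\le\varepsilon^2$.

Finally, symmetry of $c$ gives $h(y)-1=\int(c(x,y)-h(x))\,d\mu(x)$. Jensen's inequality yields $\operatorname{Var}_\mu(h)\le\varepsilon^2$. ∎

**Proof of Lemma 4.**

*Step 1: test functions.* Call $f$ admissible if $|f|\le1$ on $\mathcal X$ and, for every $\theta\in[0,1]$, the function $g=\theta f-\omega$ lies in $\mathcal F$ and has $R(g)=0$. We claim that
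$$\sup_{f\text{ admissible}}(\mu-\nu)(f)\ge\frac{\Delta(\nu)}{10\sqrt M}.\tag{13}$$
This is immediate in cases (a) and (c).

In case (b), put $r=\|x-\bar y\|/\sqrt V$, so that $v=\frac k2(r^2-1)$. Differentiating (8) gives
$$\sqrt V\|\nabla\omega\|\le\begin{cases}2r(1-r^2)\le4/5,&r\le1,\\ r-1,&r\ge1.\end{cases}$$
Since $2h\ge1$, we also have $\sqrt V K\|y_i-x\|=\sqrt{2c(x,y_i)}\ge\sqrt{2h(x)}-2e(x)$. Thus $\sqrt V\rho\ge\sqrt{1+r^2}-2\varepsilon$, and
$$\rho-\|\nabla\omega\|\ge\frac1{10\sqrt V}.$$
The diameter of $\mathcal X$ is at most $\sqrt{2MV}$. So every $C^1$ function that vanishes at a point of $\mathcal X$ and has Lipschitz constant at most $1/(10\sqrt{MV})$ is admissible. Kantorovich–Rubinstein duality gives (13).

*Step 2: a variational inequality.* Let $D_n\to D^*$ be a minimizing sequence of $\mathcal L_0+R$ in $\mathcal F$, and put $G=(\mu-\nu)(D^*)$. By (12),
$$|(\mu-\nu)(D-D^*)|\le\sqrt{2Q(D-D^*)}\le3\sqrt\delta.$$
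So it suffices to bound $G$.

Let $\Lambda$ be the derivative of $\mathcal L_0$ at $D^*$. Suppose $g_n\in\mathcal F$, $g_n\to g$ in $L^2(\mu+\nu)$, and $R(g_n)\le R(D_n)$. By convexity, $R((1-s)D_n+sg_n)\le R(D_n)$ for $s\in[0,1]$. Passing to the limit gives $\mathcal L_0((1-s)D^*+sg)\ge\mathcal L_0(D^*)$. Hence
$$\Lambda(g-D^*)\ge0.\tag{14}$$
Taking arbitrary constants for $g$ shows that $0=\Lambda(1)=\mu(D^*)+\nu(D^*)$. With this identity, (5) gives
$$\Lambda(f)=\operatorname{Cov}_\nu(D^*+a,f)+\sigma\operatorname{Cov}_\mu(D^*-mb,f)-\frac{w-G}2(\mu-\nu)(f).$$

For $g\in\mathcal F$ with $R(g)=0$, define
$$J=(\mu-\nu)(g),\qquad\mathcal V=\operatorname{Var}_\nu(g+a)+\sigma\operatorname{Var}_\mu(g-mb).$$
Apply $\operatorname{Cov}(X,Y-X)\le\frac14\operatorname{Var}Y$ to both covariances in (14). We obtain $2(w-G)(J-G)\le\mathcal V$, and therefore
$$2G(w+J)\ge2wJ-\mathcal V.\tag{15}$$

*Step 3: a sum of squares.* Put $\zeta=v/2-\omega$ and $v_-=\max(-v,0)\in[0,1]$. Where $v\ge0$, we have $\zeta=\sqrt{1+v}-1$ and $\zeta^2=2\omega$. Where $v\le0$, we have $\zeta=-v_-(1+v_-)/2$. In both cases,
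$$2\omega-\zeta^2\ge\tfrac34v_-^2(1-v_-)\ge0.\tag{16}$$

Let $P=2\nu(\omega)$, $N=\nu(\zeta)$ and $U=H-1$. Since $\nu(v)=kU$, we have $P=kU-2N$. Hence
$$A:=HP-\operatorname{Var}_\nu(\zeta)=\nu(2\omega-\zeta^2)+(N-U)^2+(k-1)U^2.\tag{17}$$
All three terms are nonnegative, and $k-1\ge1/2$. So $|U|$, $|N|$ and $P$ are $O(\sqrt A)$. By (16) and the Cauchy–Schwarz inequality,
$$\nu(v_-)=\nu(v_-^2)+\nu\big(v_-(1-v_-)\big)\le P+O(\sqrt A).$$
Consequently $\nu(|\zeta|)\le N+2\nu(v_-)=O(\sqrt A)$.

*Step 4: conclusion.* Let $f$ be admissible with $\tau=(\mu-\nu)(f)\ge0$, and take $g=\theta f-\omega$. We have $0\le\omega\le\min(M,v^2/2)$. Lemma 3 gives $\mu(\omega)\le2\varepsilon^2$, and so
$$J=\tfrac12P+\theta\tau-\mu(\omega),\qquad2wJ\ge HP+2w\theta\tau-O(\varepsilon\sqrt A+\varepsilon^2).$$

Lemma 3 also gives $g+a=\zeta+\text{const}+O(\theta+\varepsilon)$ uniformly on $\mathcal X$, and $\sigma\operatorname{Var}_\mu(g-mb)=O(\theta^2+\varepsilon^2)$. Using $\nu(|\zeta|)=O(\sqrt A)$, we get
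$$\mathcal V\le\operatorname{Var}_\nu(\zeta)+O\big((\theta+\varepsilon)\sqrt A+\theta^2+\varepsilon^2\big).$$
Subtracting, and completing the square in $\sqrt A$,
$$\begin{aligned}2wJ-\mathcal V&\ge A+2w\theta\tau-O\big((\theta+\varepsilon)\sqrt A+\theta^2+\varepsilon^2\big)\\&\ge2w\theta\tau-O(\theta^2+\varepsilon^2).\end{aligned}$$

Now $w\ge\kappa_m-\varepsilon\ge1/4$, and $1/5\le w+J\le O(1)$. Choose $\theta$ to be a small constant multiple of $\tau\le2$. Then (15) gives $G\ge c_0\tau^2-C\varepsilon^2$. Taking the supremum over $f$ and using (13) proves (9). ∎

**Proof of Theorem 3.** By (5) and (6), the function $D=0$ minimizes $\mathcal L_0$ among all bounded functions, whichever $\lambda$ defines the equilibrium. Apply case (a) of Lemma 4 with $\delta=0$. ∎

**Proof of Theorem 4.** (i) By (10) and Hoeffding's lemma,
$$\begin{aligned}\mathrm{KL}(\mu\|\nu_{t+1})-\mathrm{KL}(\mu\|\nu_t)&=-\eta\mu(D_t)+\log\nu_t(e^{\eta D_t})\\&\le-\eta(\mu-\nu_t)(D_t)+\tfrac12\eta^2B^2.\end{aligned}$$
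Insert (9) and sum over $t$ to obtain the stated bound.

We next construct bounded near-minimizers. In case (c), the optimal bias satisfies $\mu(D)+\nu(D)=0$. So restricting $|\beta_0|\le M+1$ does not change the infimum, and $B=O(1)$.

In cases (a) and (b), use the notation of Step 2 above. Taking $g=0$ there gives $\mathcal L_0(D^*)\le\mathcal L_0(0)$. By Lemma 3, the linear part of (5) is $O(\sqrt{Q(D)})$. Hence $Q(D^*)$ and $\mu(D^*)$ are $O(1)$. The measure $b\mu-a\nu-(1-\sigma)\mu(D^*)\mu$ therefore has a density $D^\circ$ with respect to $\nu+\sigma\mu$, with $|D^\circ|\le B_0=O(m)$. Moreover,
$$\Lambda(f)=\int f\,(D^*-D^\circ)\,d(\nu+\sigma\mu).$$

Let $\Pi:\mathbb R\to[-2B_0,2B_0]$ be smooth, nondecreasing and 1-Lipschitz, and equal to the identity on $[-B_0,B_0]$. Composition with $\Pi$ does not increase $R$. So (14) gives $\Lambda(\Pi\circ D^*-D^*)\ge0$. The integrand is negative wherever $\Pi\circ D^*\ne D^*$, so $\Pi\circ D^*=D^*$ almost everywhere. Thus $\Pi\circ D_n$ is a bounded minimizing sequence of $\mathcal L_0+R$. In case (b), Lemma 2 turns it into a bounded minimizing sequence of $\mathcal L_\lambda$.

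(ii) Let $z_t$ be the parameter vector before iteration $t$, and let $\ell_t$ be the loss (4) for $\nu_t$ as a function of the parameters. The parameter set is convex and has diameter $O(1)$. The sampled losses are convex, and their values and gradients are $O(1)$. Given the past, the sampled gradient is unbiased for $\nabla\ell_t(z_t)$.

For any $z$ determined by the past, the usual projected gradient inequality [21] gives
$$2\alpha\,\mathbb E[\ell_t(z_t)-\ell_t(z)]\le\mathbb E\|z_t-z\|^2-\mathbb E\|z_{t+1}-z\|^2+O(\alpha^2).$$
Divide time into blocks of length at most $L=\lceil\alpha^{-2}\rceil$. Since $T\ge L$, at most $2T/L$ blocks are needed. In a block starting at time $s$, let $z$ be an $\alpha$-minimizer of $\ell_s$. The sum of $\mathbb E[\ell_t(z_t)-\ell_t(z)]$ over the block is $O(1/\alpha+\alpha L)=O(\alpha L)$.

Each generator step moves $\nu_t$ by $O(\eta)$ in total variation. Within a block, the law of the synthetic batch therefore changes by $O(m\eta L)=O(\alpha)$. Hence $\sup|\ell_t-\ell_s|=O(\alpha)$. Replacing $z_t$ by $z_{t+1}$ also changes $\ell_t$ by $O(\alpha)$.

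It follows that the discriminators used in (10) satisfy $\mathbb E\frac1T\sum_t\delta_t=O(\alpha)$. Apply (i) with $B=O(1)$, take expectations, and use Jensen's inequality. ∎

**Proof of Theorem 5.** Put $H_*=k\kappa/(1-\sigma)$. Stability at a minimizer of $h$, together with Lemma 3, gives $H\le H_*+O(\varepsilon)$. Therefore $2a\ge k(h-\kappa)-O(\varepsilon)$, and $a$ is bounded away from zero on $S$. Chebyshev's inequality gives $\mu(S^c)=O(\varepsilon^2)$.

By (6), $\nu|_S=(b/a)\mu|_S$. By Lemma 3, the ratio $b/a$ is within $O(\varepsilon)$ in $L^1(\mu|_S)$ of the constant
$$r(H)=\frac H{k-(1-\sigma)H}.$$
The function $r$ is increasing and Lipschitz on the relevant range, and $r(H_*)=1-p$. Thus $\nu(S^c)\ge p-O(\varepsilon)\ge p/2$.

On the other hand,
$$\int_{S^c}a\,d\nu=\int_{S^c}b\,d\mu=O(\varepsilon^2).\tag{18}$$
So $\inf a=O(\varepsilon^2)$, and Lemma 3 gives $H\ge H_*-O(\varepsilon)$. Hence $H=H_*+O(\varepsilon)$, which proves the estimate for $\nu|_S$. It also gives $2a=k(h-\kappa)+O(\varepsilon)$. Substituting this into (18) proves the remaining estimate. ∎
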